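\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,tabularx}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{condition}{Condition}

\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\hu}{\mathrm H}
\newcommand{\lm}{\mathrm L}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cV}{\mathcal V}
\newcommand{\cI}{\mathcal I}
\newcommand{\cH}{\mathcal H}
\newcommand{\cM}{\mathcal M}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\df}{df}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\row}{row}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\title{The DIAL Risk Tradeoff:\\ A Short Proof by Expansion in the Cell Frequencies}
\author{Claude}
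\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Anchoring a human preference model to large language model (LLM) judges lowers estimation error but can add approximation error.
Cai, Fan, Chen and Du quantify this tradeoff for their DIAL framework.
With $n$ human comparisons of $N$ items, the unrestricted fit has first-order excess risk $(N-1)/(2n)$, while the fit in a $d$-dimensional space with approximation error $\delta/n$ has first-order excess risk $(\delta+d/2)/n$.
We prove this theorem at full strength in about one page.
The fit is a fixed smooth function of the cell frequencies, and the dimension appears because this function is a left inverse of the model.
The proof uses no limit theorem, no tail bound or uniform integrability for the estimator, and no information identity, and it gives an error bound for every $n$.
Separately, we give short proofs of the DIAL theorems on fixed-weight inference and on tuning.
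\end{abstract}

\section{Introduction}

Human comparisons of model responses are expensive, and LLM judges are cheap.
The DIAL framework of \citet{cai} uses the judges to learn a low-dimensional space of scores and fits the human preference inside it.
Their Theorem~3, which we take as the main theorem, says exactly when this lowers the first-order expected risk.

The existing proof follows the estimator.
It establishes consistency, a sub-Gaussian tail and asymptotic normality, and then proves uniform integrability to pass from a limit law to an expectation.
The answer is a sandwich trace, which is finally shown to approach the dimension.
Because the true score moves with the sample size, these steps must hold along triangular arrays.

We work with the cell frequencies, whose mean and covariance are known exactly.
Let $P$ send a score to its cell probabilities, and let $T$ send cell frequencies to the fitted score.
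Stationarity of the fit makes the risk quadratic in the frequency error, up to a cubic remainder.
On the model, $n$ times the mean of the quadratic term is $\frac12\tr(P'T')$.
Since $T\circ P$ is the identity, this trace equals the dimension.
Neither map depends on the truth or on the sample size, so a moving truth needs no separate treatment.

\paragraph{Contributions.}
(i) We give a short self-contained proof of the risk tradeoff (Theorem~\ref{thm:tradeoff}); the whole argument is Appendix~\ref{app:risk}.
(ii) The same argument gives a finite-sample error bound that is uniform in the true score (Theorem~\ref{thm:finite}).
(iii) Independently, we shorten the proofs of the other two main-text theorems of \citet{cai} (Theorems~\ref{thm:inference} and~\ref{thm:gacv}).
Theorems~\ref{thm:tradeoff}--\ref{thm:gacv} carry the same numbers as in that paper.

\section{Related Work}

\paragraph{Likelihood Risk Expansions.}
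The dimension term goes back to \citet{akaike}, and its form under misspecification to \citet{takeuchi}; see also \citet{white}.
\citet{sheena} derives higher-order terms by expanding in the estimation error.
\citet{ostrovskii} give high-probability bounds for logistic models, and \citet{wang} give minimax rates for transfer from machine judges in growing dimension.
Those two results hold up to constant factors, so they do not locate the threshold in Theorem~\ref{thm:tradeoff}.
The only earlier proof of that theorem that we know is the one of \citet{cai}.

\paragraph{Estimators as Functions of Frequencies.}
Our tools are classical.
Expanding a statistic in the empirical distribution is due to \citet{mises}, and \citet{birch} treats the multinomial likelihood fit as a function of the frequencies.
Taking expectations with the help of a crude polynomial bound is the device of \citet[Section~27.7]{cramer}.
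The identity $T\circ P=\mathrm{id}$ is Fisher consistency \citep{fisher}, and the trace of the Jacobian of a fit is the degrees of freedom of \citet{stein} and \citet{efron}.
Our risk identity is a differential form of the representation of regret by \citet{savage}; see also \citet{reid}.
What we add is their combination into a direct proof, and we invoke none of these results.
Appendix~\ref{app:comparison} compares the two proofs step by step.

\section{Frequency representation of the human fit}

\subsection{Comparison model and design}

There are $N$ items, with a human score $s_\hu\in\RR^N$ that is centered, meaning $\one^\top s_\hu=0$.
Each of $n$ independent comparisons draws a pair $\{i,j\}$ with probability $\rho_{ij}=\rho_{ji}$ and prefers $i$ with probability $\sigma(s_{\hu i}-s_{\hu j})$, where $\sigma(x)=(1+e^{-x})^{-1}$.
The pairs with $\rho_{ij}>0$ form the comparison graph.

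A \emph{cell} is an ordered pair $a=(i,j)$ with $\rho_{ij}>0$, read as ``$i$ is preferred to $j$'', and $\cA$ is the set of cells.
Define $h(s),P(s)\in\RR^{\cA}$ by
\[
h_a(s):=-\log\sigma(s_i-s_j)>0,
\qquad
P_a(s):=\rho_{ij}\,\sigma(s_i-s_j).
\]
The true cell probabilities are $\pi:=P(s_\hu)$, and $\widehat\pi$ denotes the observed cell frequencies.
The average negative log-likelihood and the human risk are
\[
\ell_\hu(s)=\widehat\pi^\top h(s),
\qquad
R_\hu(s)=\pi^\top h(s).
\]
Scores are fitted in a fixed linear space $\cV\subseteq\RR^N$ of dimension $q$.

\begin{condition}[Identifying design]\label{cond:design}
If $s\in\cV$ and $s_i=s_j$ for every $(i,j)\in\cA$, then $s=0$.
\end{condition}

When the comparison graph is connected, every space of centered scores satisfies this condition.

\subsection{The fitting map}

The empirical and population fits minimize the same function, with different weights on the cells.

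\begin{proposition}[Fitting map and degrees of freedom]\label{prop:map}
Under Condition~\ref{cond:design}, for every $\nu\in(0,\infty)^{\cA}$ the function $\nu^\top h$ has a unique minimizer $T(\nu)$ over $\cV$, and $T$ is smooth.
Define
\[
A_{aa'}(\nu):=\frac{\partial}{\partial\nu_{a'}}\log P_a(T(\nu)),
\qquad
\df(\nu):=\sum_{a\in\cA}\nu_aA_{aa}(\nu).
\]
Then \textup{(i)} $\nu^\top A(\nu)=0$ for every $\nu$, and \textup{(ii)} $\df(P(s))=q$ for every $s\in\cV$.
\end{proposition}

The estimator is $\widehat s_\cV:=T(\widehat\pi)$ when every cell has been observed, and $\widehat s_\cV:=0$ otherwise.
This is the fallback convention used by \citet{cai} for expected risks.

\section{Risk tradeoff with limited human supervision}

The approximation error of $\cV$ is $\Delta_\cV:=\min_{s\in\cV}R_\hu(s)-R_\hu(s_\hu)$.

\begin{theorem}[Finite-sample risk on a fixed space]\label{thm:finite}
Assume Condition~\ref{cond:design} and $\sigma(s_{\hu i}-s_{\hu j})\ge\varepsilon>0$ for all $(i,j)\in\cA$.
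There is a constant $C$, depending only on $(\rho,\cV,\varepsilon)$, such that for every $n\ge1$,
\[
\Bigl|\,n\,\EE\{R_\hu(\widehat s_\cV)-R_\hu(s_\hu)\}-n\Delta_\cV-\frac q2\,\Bigr|
\le C\bigl(n^{-1/2}+\Delta_\cV^{1/2}\bigr).
\]
\end{theorem}

Let $M\in\RR^{N\times d}$ have centered, linearly independent columns; in DIAL it is the population calibration basis of the LLM judges.
The human-only estimator $\widehat s_0$ takes $\cV$ to be the space of all centered scores.
The oracle anchored estimator $\widetilde s_\infty$ takes $\cV=\col(M)$, and we write $\Delta_M:=\Delta_{\col(M)}$.

\begin{theorem}[Human-risk tradeoff of Cai et al.]\label{thm:tradeoff}
Fix $N$, $M$, $\varepsilon>0$ and a design $\rho$ with connected comparison graph.
Allow $s_\hu$ to depend on $n$, with preference probabilities in $[\varepsilon,1-\varepsilon]$ on the edges of that graph and with $n\Delta_M\to\delta_M<\infty$.
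Then
\[
n\,\EE\{R_\hu(\widehat s_0)-R_\hu(s_\hu)\}\to\frac{N-1}{2},
\qquad
n\,\EE\{R_\hu(\widetilde s_\infty)-R_\hu(s_\hu)\}\to\delta_M+\frac d2.
\]
The second limit is $d/2$ when $s_\hu\in\col(M)$.
It is smaller than the first if and only if $\delta_M<(N-1-d)/2$.
\end{theorem}

By Theorem~\ref{thm:finite}, the error in either limit is $O(n^{-1/2})$, apart from the term $|n\Delta_M-\delta_M|$ in the second.

\section{Weighted estimation and tuning}

This section treats the other two theorems of \citet{cai}.
It is not needed for Theorem~\ref{thm:tradeoff}.

\subsection{Inference for the weighted fit}

Judge $k\in\{1,\ldots,K\}$, shown the pair $i<j$ in order $o\in\{-1,1\}$, prefers $i$ with probability $\sigma(S_{ki}-S_{kj}+ob_k)$.
Let $\ell_\lm(S,b)$ be the average negative log-likelihood of $n_\lm$ such comparisons, which are independent of each other and of the human sample.
Fix $N,K,r$ and one of the choices $\mathcal C(S)=\operatorname{span}(S^\top\one)$ or $\mathcal C(S)=\row(S)$, and put
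\[
\cM_r:=\{(s,S,b):\ S\one=0,\ \rank(S)=r+1,\ S^\top\one\ne0,\ s\in\mathcal C(S),\ b\in\RR^K\}.
\]
For $0<\lambda<\infty$, the fit $(\widehat s_\lambda,\widehat S_\lambda,\widehat b_\lambda)$ minimizes $Q_\lambda:=\ell_\hu+\lambda\ell_\lm$ over $\cM_r$.
The staged fit, $\lambda=\infty$, first minimizes $\ell_\lm$ and then minimizes $\ell_\hu$ over $\mathcal C(\widehat S_\infty)$.
Appendix~\ref{app:inference} checks that $\cM_r$ is the model that \citet{cai} write in factorized form.

\begin{condition}[Two-sample regime]\label{cond:two}
The human comparison graph is connected, and the fixed truth $(s_\hu,S_0,b_0)$ lies in $\cM_r$.
Both sample sizes tend to infinity, with $n/n_\lm\to\tau\in[0,\infty)$.
The design proportion of each $(k,i,j,o)$ converges.
The linear predictors whose limiting proportion is positive determine $(S,b)$ on the space $\{S\one=0\}$.
\end{condition}

The last requirement restates the rank condition of \citet{cai} on the limiting design.
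Let $R_\lm:=\lim\EE\,\ell_\lm$.
In a chart $\zeta$ of $\cM_r$ with true value $\zeta_0$, let $\cI_\hu$ and $\cI_\lm$ be the Hessians of $R_\hu$ and $R_\lm$ at $\zeta_0$, and let $\dot s_0$ be the Jacobian of $s$ there.
Set
\[
\cH_\lambda:=\cI_\hu+\lambda\cI_\lm,
\qquad
\Sigma_\lambda:=\dot s_0\cH_\lambda^{-1}(\cI_\hu+\lambda^2\tau\cI_\lm)\cH_\lambda^{-1}\dot s_0^\top.
\]
The sandwich estimator $\widehat\Sigma_\lambda$ is the same expression evaluated at the fit.
It uses $\nabla^2Q_\lambda$ for $\cH_\lambda$, the ratio $n/n_\lm$ for $\tau$, and the empirical covariances of the individual human and LLM loss gradients in the middle factor.

\begin{theorem}[Inference, uniformly in the weight]\label{thm:inference}
Assume Condition~\ref{cond:two} and fix $\lambda_0>0$.
With probability tending to one, the fits exist for all $\lambda\in[\lambda_0,\infty]$.
Neither $\Sigma_\lambda$ nor $\widehat\Sigma_\lambda$ depends on the chart, and uniformly over $\lambda\in[\lambda_0,\infty)$,
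\[
\sqrt n(\widehat s_\lambda-s_\hu)=-\dot s_0\cH_\lambda^{-1}\sqrt n\,\nabla Q_\lambda(\zeta_0)+o_P(1),
\qquad
\widehat\Sigma_\lambda=\Sigma_\lambda+o_P(1).
\]
If $\lambda_n\to\lambda\in(0,\infty]$, then $\sqrt n(\widehat s_{\lambda_n}-s_\hu)$ converges in law to $\mathcal N(0,\Sigma_\lambda)$, where $\Sigma_\infty:=\lim_{\lambda\to\infty}\Sigma_\lambda$.
If $\tau=0$, then $\nabla Q_\lambda$ may be replaced by $\nabla\ell_\hu$ in the expansion, and $\Sigma_\infty=M(M^\top LM)^{-1}M^\top$, where $M$ is a basis of $\mathcal C(S_0)$ and $L:=\nabla_s^2R_\hu(s_\hu)$.
\end{theorem}

\citet{cai} state the uniformity for $\tau=0$ only.

\subsection{Choice of the weight}

Condition on the LLM data and fix a finite set $\overline\Lambda\subset[0,\infty]$.
For $\lambda=0$ and $\lambda=\infty$, let $Q_\lambda$ be $\ell_\hu$ on the centered scores and on $\mathcal C(\widehat S_\infty)$, respectively.
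Let $\widehat H_\lambda$ be the Hessian of $Q_\lambda$ at the fit, and let $\widehat J_\lambda$ be the empirical covariance of the individual human loss gradients there.
The generalized approximate cross-validation criterion is
\[
\operatorname{GACV}(\lambda):=\ell_\hu(\widehat s_\lambda)+\frac{\tr(\widehat H_\lambda^{-1}\widehat J_\lambda)}{n-1}.
\]
Let $\operatorname{CV}(\lambda)$ be the average, over the human comparisons, of the loss of that comparison under the fit to the other $n-1$.

\begin{condition}[Regular population fit]\label{cond:gacv}
For each $\lambda\in\overline\Lambda$, the criterion $Q_\lambda$ with $R_\hu$ in place of $\ell_\hu$ has a minimizer with nonsingular Hessian.
This minimizer is well separated: the infimum outside any neighborhood of it exceeds the minimum.
\end{condition}

This follows from Assumption~A1 of \citet{cai}, whose separating neighborhood we take to be relatively compact.

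\begin{theorem}[GACV and leave-one-out loss]\label{thm:gacv}
Under Condition~\ref{cond:gacv}, $\operatorname{GACV}$ does not depend on the chart, and conditionally on the LLM data,
$\max_{\lambda\in\overline\Lambda}|\operatorname{GACV}(\lambda)-\operatorname{CV}(\lambda)|=O_P(n^{-2})$.
\end{theorem}

\section{Discussion}

The risk tradeoff rests on three properties of the fit: it is a smooth stationary point, it inverts the model, and its risk is at most $n\log2$ on every sample.
The only probabilistic input is the covariance and the sixth moment of the frequencies.
As in the original theorem, the number of items is fixed.
The constant in Theorem~\ref{thm:finite} comes from compactness, so letting $N$ grow would require explicit bounds on the derivatives of $T$.

\clearpage
\appendix
\numberwithin{equation}{section}

\begin{center}\Large\bfseries Appendix\end{center}

\paragraph{Organization.}
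Appendix~\ref{app:comparison} compares our arguments with the original ones.
Appendix~\ref{app:risk} proves Proposition~\ref{prop:map} and Theorems~\ref{thm:finite} and~\ref{thm:tradeoff}.
Appendix~\ref{app:weighted} proves Theorems~\ref{thm:inference} and~\ref{thm:gacv}.

\paragraph{Notation.}
Norms are Euclidean, $e_a$ is a standard basis vector, and smooth means infinitely differentiable.
In Appendix~\ref{app:risk}, $C$ depends only on $(\rho,\cV,\varepsilon)$ and may change from line to line.

\section{Detailed Comparison with the Original Proofs}\label{app:comparison}

\paragraph{Risk tradeoff.}
The table shows what takes the place of each step of \citet{cai}.

\begin{center}\small
\begin{tabularx}{\textwidth}{@{}XX@{}}
\toprule
\textbf{Original proof} & \textbf{Present proof}\\
\midrule
Concentration of counts, gradient and Hessian; estimator tails; uniform integrability (Lemma C.2)
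& One inequality valid on every sample, and a binomial sixth moment\\ \addlinespace
Linearization, central limit theorem and limit law of the risk (Lemma C.3)
& The derivative \eqref{eq:path} and the exact multinomial covariance\\ \addlinespace
Information identity and convergence of the sandwich trace (Lemma C.1(i), Theorem C.4)
& $\tr(P'T')=\tr(T'P')$ and Lipschitz continuity of $\df$\\ \addlinespace
Uniformity over triangular arrays
& Not needed, since $T$ is a single fixed map\\
\bottomrule
\end{tabularx}
\end{center}

\noindent
We retain two elementary observations from their Lemma~C.2: a pair seen with both outcomes makes its loss coercive, and comparison with the zero score gives a bound of order $n$.

\paragraph{Inference and tuning.}
The factorization check and the product chart in Appendix~\ref{app:inference} follow their Lemma~D.1 and Corollary~D.5, and the convexity argument is standard \citep{hjort}.
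The saving comes from rescaling the estimating equation so that it is regular at $1/\lambda=0$.
One expansion then covers fixed weights, uniformity and the staged fit.
In Appendix~\ref{app:gacv}, deleting a comparison is a small change of cell weights, as in the infinitesimal jackknife \citep{giordano}.
The trace approximation to leave-one-out loss goes back to \citet{stone}.

\section{Proofs for the Risk Tradeoff}\label{app:risk}

\subsection{Proof of Proposition~\ref{prop:map}}

\begin{proof}
By Condition~\ref{cond:design}, $\nu^\top h$ has a positive definite Hessian on $\cV$.
It is also coercive there, because $h_{(i,j)}(s)+h_{(j,i)}(s)\ge|s_i-s_j|$.
So it has a unique minimizer, which is its only stationary point, and the implicit function theorem shows that $T$ is smooth.
Since $A$ is the Jacobian of $-h\circ T$, stationarity and the chain rule give (i).

For $x,y\in(0,1]$, Taylor's theorem in $x$ gives $x\log(x/y)\ge(x-y)+\frac12(x-y)^2$.
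Summing over the cells gives a weak form of Pinsker's inequality:
\begin{equation}\label{eq:kl}
P(s)^\top\{h(s')-h(s)\}\ge\tfrac12\|P(s)-P(s')\|^2,
\qquad s,s'\in\RR^N.
\end{equation}
Hence $T(P(s))=s$ for all $s\in\cV$.
Fix such an $s$, put $\nu=P(s)$, and let $P'$ and $T'$ be the derivatives of $P|_\cV$ at $s$ and of $T$ at $\nu$.
As $P(T(\nu))=\nu$, the number $\nu_aA_{aa}(\nu)$ is the $a$th diagonal entry of $P'T'$.
Therefore
\[
\df(\nu)=\tr(P'T')=\tr(T'P')=\tr(\mathrm{id}_\cV)=q.\qedhere
\]
\end{proof}

\subsection{Proof of Theorems~\ref{thm:finite} and~\ref{thm:tradeoff}}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
Put $u:=\widehat\pi-\pi$, $\alpha:=\frac12\varepsilon\min_{(i,j)\in\cA}\rho_{ij}$ and $\cB:=[\alpha,1]^{\cA}$.
The smooth maps $A$ and $\df$ are bounded and Lipschitz on this box.
Every $\pi_a$ is at least $2\alpha$, so $\pi\in\cB$, and any probability vector outside $\cB$ is at distance more than $\alpha$ from $\pi$.

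\medskip\noindent\textbf{Part 1: An inequality for every sample.}
We claim that
\begin{equation}\label{eq:pointwise}
\bigl|R_\hu(\widehat s_\cV)-R_\hu(T(\pi))-\tfrac12u^\top A(\pi)u\bigr|
\le C\bigl(\|u\|^3+n\|u\|^6\bigr).
\end{equation}
If $\widehat\pi\in\cB$, then Proposition~\ref{prop:map}(i) at $\nu=\pi+tu$ gives, for $0\le t\le1$,
\begin{equation}\label{eq:path}
\frac{d}{dt}R_\hu(T(\pi+tu))=-\pi^\top A(\pi+tu)\,u=t\,u^\top A(\pi+tu)\,u.
\end{equation}
Integrating and using that $A$ is Lipschitz bounds the left side of \eqref{eq:pointwise} by $C\|u\|^3$.

If $\widehat\pi\notin\cB$, then $\|u\|>\alpha$, so it suffices to bound the left side by $Cn$.
The quadratic term is bounded, and $0\le R_\hu(T(\pi))\le R_\hu(0)=\log2$.
Finally, either $\widehat s_\cV=0$, or $\pi_a\le1\le n\widehat\pi_a$ for every cell, in which case
\[
0\le R_\hu(\widehat s_\cV)\le n\,\ell_\hu(\widehat s_\cV)\le n\,\ell_\hu(0)=n\log2.
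\]

\medskip\noindent\textbf{Part 2: Expectation.}
Each $nu_a$ is a sum of $n$ independent centered variables bounded by one.
In its sixth power, a product has mean zero unless each of its indices is repeated, which leaves $O(n^3)$ products.
Thus $\EE\|u\|^6\le Cn^{-3}$, and $\EE\|u\|^3\le Cn^{-3/2}$ by Cauchy--Schwarz.
Moreover, $n\,\EE\,uu^\top=\diag(\pi)-\pi\pi^\top$ and $\pi^\top A(\pi)=0$, so $n\,\EE\,u^\top A(\pi)u=\df(\pi)$.
Since $R_\hu(T(\pi))=R_\hu(s_\hu)+\Delta_\cV$, taking expectations in \eqref{eq:pointwise} yields
\begin{equation}\label{eq:mean}
\bigl|\,n\,\EE\{R_\hu(\widehat s_\cV)-R_\hu(s_\hu)\}-n\Delta_\cV-\tfrac12\df(\pi)\bigr|\le Cn^{-1/2}.
\end{equation}

\medskip\noindent\textbf{Part 3: The constant.}
Let $\pi^\star:=P(T(\pi))$.
Proposition~\ref{prop:map}(ii) gives $\df(\pi^\star)=q$, and \eqref{eq:kl} gives $\|\pi-\pi^\star\|^2\le2\Delta_\cV$.
Hence
\[
|\df(\pi)-q|\le C\|\pi-\pi^\star\|\le C\Delta_\cV^{1/2}.
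\]
The first inequality holds by Lipschitz continuity if $\pi^\star\in\cB$, and otherwise because $|\df(\pi)-q|\le C$ and $\|\pi-\pi^\star\|>\alpha$.
Together with \eqref{eq:mean}, this proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tradeoff}]
Connectivity gives Condition~\ref{cond:design} for both spaces, and \eqref{eq:kl} gives $\Delta_\cV=0$ whenever $s_\hu\in\cV$.
Apply Theorem~\ref{thm:finite} with $(q,\Delta_\cV)=(N-1,0)$ and with $(q,\Delta_\cV)=(d,\Delta_M)$.
The error bound tends to zero, because $C$ does not depend on $s_\hu$ and $\Delta_M=O(1/n)$.
Comparing the two limits gives the threshold.
\end{proof}

\paragraph{Fixed misspecification.}
In a basis of $\cV$, let $g_a$ be the gradient of $h_a$ and $H$ the Hessian of $R_\hu$, both at $T(\pi)$.
Differentiating the stationarity equation gives $A_{aa}(\pi)=g_a^\top H^{-1}g_a$, so $\df(\pi)=\tr(H^{-1}\sum_a\pi_ag_ag_a^\top)$.
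Thus \eqref{eq:mean} also contains the general expansion in Theorem~C.4 of \citet{cai}, with remainder $O(n^{-3/2})$ in place of $o(n^{-1})$.

\section{Proofs for Inference and Tuning}\label{app:weighted}

\subsection{Proof of Theorem~\ref{thm:inference}}\label{app:inference}

\paragraph{The factorized model.}
\citet{cai} write $S=[\gamma,U]W^\top$, where $W=[\mu,V]$ has centered columns, $W^\top W=NI_{r+1}$, $\one^\top\gamma>0$, $\one^\top U=0$ and $\rank(U)=r$.
They take $s$ in $\operatorname{span}(\mu)$ or in $\col(W)$.
Here $[\gamma,U]$ has full column rank, so $\row(S)=\col(W)$, and $S^\top\one=(\one^\top\gamma)\mu\ne0$.
Thus $(s,S,b)\in\cM_r$.
Conversely, given a point of $\cM_r$, extend $S^\top\one$ to an orthogonal basis $W$ of $\row(S)$, scale its columns to length $\sqrt N$, and put $[\gamma,U]=SW/N$.
This satisfies their constraints, so the two models have the same fitted scores.

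\begin{proof}[Proof of Theorem~\ref{thm:inference}]
The limiting losses are stationary at the truth, and $Q_\lambda$ is stationary at the fit.
A change of chart with Jacobian $G$ therefore sends each Hessian or gradient covariance $X$ to $G^\top XG$, and $\dot s$ to $\dot sG$.
This leaves both sandwich formulas and the linear term unchanged, so we may choose the chart.

The admissible $(S,b)$ form an open subset of a fixed-rank manifold, embedded in $\{S\one=0\}$.
Let $\xi$ be a chart for it around the truth.
Locally $\mathcal C(S)$ has a smooth basis $M(\xi)$, namely $S^\top\one$, or $r+1$ rows of $S$ that are independent at $S_0$.
Use $\zeta=(\xi,c)$ with $s=M(\xi)c$, and write $\zeta_0=(\xi_0,c_0)$ and $M=M(\xi_0)$.

\medskip\noindent\textbf{Part 1: Existence and consistency.}
Suppose convex functions $f_m$ on a Euclidean space converge locally uniformly to $f$, which has a unique minimizer $x_0$.
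Then
\begin{equation}\label{eq:convex}
f_m(x_m)\le f(x_0)+o(1)\quad\Longrightarrow\quad x_m\to x_0,
\end{equation}
and consequently $\inf f_m\to f(x_0)$.
Indeed, on any sphere about $x_0$ we eventually have $f_m>f(x_0)+\eta>f_m(x_0)$ for some $\eta>0$, and convexity extends the first inequality to the exterior.

Both losses are linear in finitely many outcome frequencies, which converge in probability.
It is therefore enough to argue along a deterministic sequence of frequencies with the same limits.
Then \eqref{eq:convex} applies to $\ell_\hu$ on the centered scores and to $\ell_\lm$ on $\{S\one=0\}$, because their limits are strictly convex by Condition~\ref{cond:two} and stationary at the truth.

Any point of $\cM_r$ with $Q_\lambda\le Q_\lambda(\zeta_0)$ for some finite $\lambda\ge\lambda_0$ satisfies
\[
\ell_\lm(S,b)\le\ell_\lm(S_0,b_0)+\lambda_0^{-1}\{\ell_\hu(s_\hu)-\inf\ell_\hu\}=R_\lm(S_0,b_0)+o(1).
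\]
So does any point that is at least as good as the truth in the first step of the staged fit.
By \eqref{eq:convex}, all such $(S,b)$ tend to $(S_0,b_0)$ uniformly.
We may thus restrict $\xi$ to a compact ball, where the minima are attained because $\ell_\hu$ is eventually coercive in $c$, uniformly in $\xi$.
Every fit then has $\widehat\xi_\lambda\to\xi_0$ and
\[
\ell_\hu(\widehat s_\lambda)\le\ell_\hu(M(\widehat\xi_\lambda)c_0)=R_\hu(s_\hu)+o(1).
\]
A second use of \eqref{eq:convex} gives $\widehat s_\lambda\to s_\hu$.
Hence $\widehat\zeta_\lambda\to\zeta_0$ in probability, uniformly over $\lambda\in[\lambda_0,\infty]$.

\medskip\noindent\textbf{Part 2: Linearization.}
Put $t=1/\lambda\in[0,1/\lambda_0]$ and $D_t:=\diag(tI,I)$ in the blocks $(\xi,c)$.
Since $\ell_\lm$ does not depend on $c$, every fit, including the staged one, solves
\[
D_t\nabla\ell_\hu+\nabla\ell_\lm=0.
\]
The limiting Jacobian of this equation at $\zeta_0$ is $\Gamma_t:=D_t\cI_\hu+\cI_\lm$.
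By Condition~\ref{cond:two}, $\cI_\lm=\diag(\cI_\xi,0)$ with $\cI_\xi\succ0$, and $\cI_\hu=\dot s_0^\top L\dot s_0\succeq0$ has $c$-block $M^\top LM\succ0$.
So $\cH_\lambda\succ0$, and $\Gamma_t=D_t\cH_{1/t}$ is invertible for $t>0$.
Also $\Gamma_0$ is block triangular, with diagonal blocks $\cI_\xi$ and $M^\top LM$.
Thus $\Gamma_t^{-1}$ is continuous on the compact interval $[0,1/\lambda_0]$.

Let $Z_\hu:=\sqrt n\,\nabla\ell_\hu(\zeta_0)$ and $Z_\lm:=\sqrt{n_\lm}\,\nabla\ell_\lm(\zeta_0)$.
These are independent normalized sums of bounded, independent, centered vectors.
By the information identity and the Lindeberg central limit theorem, they converge jointly to independent centered normal vectors with covariances $\cI_\hu$ and $\cI_\lm$.
By Part 1, the Jacobian of the estimating equation is $\Gamma_t+o_P(1)$ on the segment from $\zeta_0$ to $\widehat\zeta_\lambda$, uniformly in $t$.
Integrating along the segment and applying the smooth map $s(\zeta)$ gives, uniformly in $t$,
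\[
\sqrt n(\widehat s_\lambda-s_\hu)=-\dot s_0\Gamma_t^{-1}\bigl(D_tZ_\hu+\sqrt{n/n_\lm}\,Z_\lm\bigr)+o_P(1).
\]
For $t>0$ this is the stated expansion, and when $\tau=0$ the term in $Z_\lm$ is uniformly $o_P(1)$.

\medskip\noindent\textbf{Part 3: Covariance.}
The normal limits follow, with covariance
\[
\dot s_0\Gamma_t^{-1}(D_t\cI_\hu D_t+\tau\cI_\lm)\Gamma_t^{-\top}\dot s_0^\top.
\]
This is continuous on $[0,1/\lambda_0]$ and equals $\Sigma_\lambda$ for $t>0$.
The matrix $\widehat\Sigma_\lambda$ can be written in the same way, since the LLM gradients and Hessians have zero $c$-blocks.
Its Hessians, gradient covariances and score Jacobian are continuous functions of the frequencies and of $\widehat\zeta_\lambda$.
They converge uniformly by Part 1, and therefore so does $\widehat\Sigma_\lambda$.
Finally, $\Gamma_0^{-1}D_0=\diag(0,(M^\top LM)^{-1})$, which gives the formula for $\Sigma_\infty$ when $\tau=0$.
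\end{proof}

\subsection{Proof of Theorem~\ref{thm:gacv}}\label{app:gacv}

\begin{proof}
Since $\overline\Lambda$ is finite, we may fix $\lambda$.
Let $F_\nu$ be $Q_\lambda$ with $\widehat\pi$ replaced by $\nu$, and put $\eta:=\max_a|\nu_a/\pi_a-1|$.
All losses are nonnegative, so
\[
(1-\eta)F_\pi\le F_\nu\le(1+\eta)F_\pi.
\]
By separation, once $\eta$ is small, $F_\nu$ attains its minimum, and does so only in a prescribed compact neighborhood of the minimizer of $F_\pi$.
The implicit function theorem then shows that, on a closed ball about $\pi$, the minimizer is unique and smooth in $\nu$.
Let $T_\lambda(\nu)$ be its score component.

Deleting a comparison from cell $a$ changes $\widehat\pi$ to $\widehat\pi^{(a)}:=\widehat\pi-(e_a-\widehat\pi)/(n-1)$.
With probability tending to one, $\widehat\pi$ and all the $\widehat\pi^{(a)}$ lie in the ball.
Let $g_a$ be the gradient of $h_a(s(\zeta))$ at the full-sample fit, and let $\bar g:=\sum_a\widehat\pi_ag_a$.
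Differentiating the stationarity equation shows that the minimizer has derivative $-\widehat H_\lambda^{-1}g_a$ with respect to $\nu_a$ at $\widehat\pi$.
Taylor's theorem for the fixed smooth function $h_a\circ T_\lambda$ now gives
\[
h_a\bigl(T_\lambda(\widehat\pi^{(a)})\bigr)
=h_a(\widehat s_\lambda)+\frac{g_a^\top\widehat H_\lambda^{-1}(g_a-\bar g)}{n-1}+O(n^{-2}).
\]
Average with weights $\widehat\pi_a$ and use $\widehat J_\lambda=\sum_a\widehat\pi_a(g_a-\bar g)g_a^\top$ to obtain $\operatorname{CV}(\lambda)=\operatorname{GACV}(\lambda)+O(n^{-2})$.
The first-order term is a directional derivative of $h_a\circ T_\lambda$, so it does not depend on the chart.
\end{proof}

\end{document}
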